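\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title[Monarch Mixers]{The Geometry of Monarch Mixers: Commuting Squares, Gauge Kernels, and Hadamard Matrices}
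\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yoshizawa \cite{Yoshizawa} showed that the Monarch parametrization, in which a permutation sits between two block-diagonal factors, has a gauge kernel of dimension $\sum_{i,j}a_{ij}^2$, where $a$ is the transfer matrix of the permutation. We ask what is special about a permutation in this position. Replace it by any fixed matrix $Q$, and fit a target $A$ by $\Phi(L,R)=LQR$ in the Frobenius norm. For orthogonal $Q$, with $a_{ij}=\|Q_{ij}\|_F^2$, the dimension formula becomes the inequality $\dim\ker D\Phi\le\sum_{i,j}a_{ij}^2$. We prove that equality holds if and only if no target has a spurious local minimum. This happens exactly when, after orthogonal changes of basis within the blocks, $Q$ is a direct sum of normalized Hadamard matrices, with multiplicities, placed on disjoint squares of the block grid. Permutations are the case of Hadamard matrices of order one. We also give the classification for arbitrary real $Q$.

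The equality says that two block algebras form a commuting square in the sense of Popa, and the phenomenon extends to all pairs of matrix $*$-algebras. Two complex $*$-subalgebras form a commuting square if and only if least-squares fitting by a column of length two over one, times a row of length two over the other, never has a spurious local minimum. Over the reals the exact condition is strictly weaker, as an octonionic example shows.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{The Helmke--Shayman theory}
Low-rank approximation is a nonconvex problem whose critical points are completely known. The minimizer is a truncated singular value decomposition \cite{EckartYoung}. For a generic target the other critical points are saddles, and their indices are dimensions of Schubert cells \cite{HelmkeShayman,Trager}. In the factorized form $\|A-UV\|_F^2$, every local minimum is global, whatever the target \cite{BaldiHornik,Zhu}. We call a parametrization with this last property \emph{benign}.

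The property is fragile. Weighted low-rank approximation can have spurious local minima \cite{SrebroJaakkola}, and it is NP-hard already in rank one \cite{GillisGlineur}.

\subsection{Monarch matrices and mixers}
A Monarch matrix \cite{Dao} has the form $PLPR$, with $P$ a fixed permutation and $L,R$ block-diagonal. The outer permutation is an isometry and has no effect on approximation. The inner one splits the problem into independent low-rank problems, one for each block of the target. This was shown in \cite{Dao} for the standard permutation and in \cite[Proposition~1]{Gorbunov} for every permutation. Le, Riccietti and Gribonval \cite[Theorem~3.3 and Section~4]{Le} treat the splitting, and its consequences for the landscape, for factorizations supported on disjoint rectangles.

These are sufficient conditions for a good landscape. We study the converse. Let $Q$ be any fixed matrix, which we call the \emph{mixer}.
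\begin{quote}
For which $Q$ is $(L,R)\mapsto LQR$, with $L$ and $R$ block-diagonal, benign?
\end{quote}

\subsection{The relative-position algebra}
Let $B$ be the algebra of block-diagonal matrices. For a permutation $P$, Yoshizawa \cite{Yoshizawa} identified the kernel of the differential of the parametrization with $B\cap PBP^\top$, and computed its dimension from the transfer matrix of $P$. Both objects make sense for any orthogonal $Q$, and we find
\begin{equation}\label{eq:intro}
\dim\ker D\Phi=\dim(B\cap QBQ^\top)\le\sum_{i,j}a_{ij}^2,\qquad a_{ij}=\|Q_{ij}\|_F^2 .
\end{equation}
Equality means that the orthogonal projections onto $B$ and $QBQ^\top$ commute. In subfactor theory such a pair of algebras is called a \emph{commuting square} \cite{Popa,GHJ}. Our main result is that the benign orthogonal mixers are exactly those for which \eqref{eq:intro} is an equality.

This suggests asking the same question for any two matrix $*$-algebras. Approximation by a Kronecker product \cite{VanLoanPitsianis} is a familiar benign instance. The geometry of products of matrix subspaces was studied by Huhtanen \cite{Huhtanen}. Hoyos and Kileel \cite{HoyosKileel} recently characterized the inner products on a single $*$-algebra for which truncating a singular value decomposition is optimal. Here two different algebras are involved, no such decomposition is assumed, and a splitting into low-rank problems is deduced from the absence of spurious minima.

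\subsection{Summary of results}
The results fall into three groups.

\emph{Commuting squares} (Sections~\ref{sec:transfer} and~\ref{sec:algebras}):
\begin{enumerate}[label=(\roman*)]
\item (Proposition~\ref{prop:gauge}) Inequality \eqref{eq:intro} holds, with equality exactly for commuting squares.
\item (Theorem~\ref{thm:algebras}) Let $\cA,\cB$ be real matrix $*$-algebras and $p,q\ge2$. The product map on $\cA^{p\times1}\times\cB^{1\times q}$ is benign if and only if the projections onto $\cA$ and $\cB$ commute on symmetric matrices. Otherwise an open set of targets has spurious minima. For complex algebras this characterizes commuting squares (Corollary~\ref{cor:complex}).
\end{enumerate}

\emph{Classification of mixers} (Sections~\ref{sec:tiled}--\ref{sec:hadamard}):
\begin{enumerate}[resume,label=(\roman*)]
\item (Theorem~\ref{thm:classification}) An arbitrary real mixer is benign if and only if it is \emph{tiled}: up to changes of basis within the blocks, its nonzero part is a direct sum of sign matrices, with multiplicities, on disjoint rectangles of the block grid. This holds for the square blocks of the Monarch architecture and for rectangular blocks.
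\item (Theorem~\ref{thm:hadamard}) An orthogonal mixer is benign if and only if \eqref{eq:intro} is an equality, if and only if it is tiled by Hadamard matrices.
\end{enumerate}

\emph{Stability of the spurious minima} (Sections~\ref{sec:classification}--\ref{sec:flow}):
\begin{enumerate}[resume,label=(\roman*)]
\item (Theorem~\ref{thm:classification}, Proposition~\ref{prop:generic}) Every mixer that is not tiled has an open set of bad targets once the blocks of $L$ gain a row and those of $R$ gain a column. With at least five equal blocks, almost every orthogonal mixer has such an open set already for square blocks.
\item (Proposition~\ref{prop:tikhonov}) On an open set of targets these minima survive small Tikhonov penalties, and they trap open sets of gradient-flow trajectories.
\end{enumerate}

\section{Preliminaries: factorized low-rank approximation}
\label{sec:prelim}

Unmarked norms are Frobenius norms, and $\langle X,Y\rangle=\re\tr(X^*Y)$. For a smooth map $\Phi$ between Euclidean spaces and a target $A$, put $f_A=\|A-\Phi\|^2$. A local minimum of $f_A$ is \emph{spurious} if its value exceeds $\inf f_A$. The map $\Phi$ is \emph{benign} if no target has a spurious local minimum. A \emph{second-order critical point} is a critical point with positive semidefinite Hessian. Every local minimum is one.

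\begin{theorem}[Eckart--Young; Helmke--Shayman]\label{thm:HS}
Let $Z\in\R^{p\times q}$ and $1\le d\le N=\min(p,q)$. Keeping the $d$ largest terms of a singular value decomposition of $Z$ gives a nearest matrix of rank at most $d$. If the singular values satisfy $\sigma_1>\dots>\sigma_N>0$, then $\|Z-\cdot\|^2$ is a Morse function on the manifold of rank-$d$ matrices. Its critical points are obtained by keeping the terms in a $d$-element set $S\subseteq\{1,\dots,N\}$, and the index of such a point is $\#\{(s,t):s\in S,\ t\notin S,\ t<s\}$.
\end{theorem}

See \cite{EckartYoung,HelmkeShayman}, and \cite{Trager} for a recent treatment. Singular value decompositions also exist over $\mathbb C$ and $\mathbb H$. The first assertion holds there too, as one sees by regarding the matrices as real linear maps.

The next lemma is known over $\R$ \cite{BaldiHornik,Zhu}. We give a proof covering all three cases.

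\begin{lemma}\label{lem:lowrank}
Let $\K\in\{\R,\mathbb C,\mathbb H\}$ and $Z\in\K^{p\times q}$. Every second-order critical point of $\|Z-UV\|^2$ on $\K^{p\times d}\times\K^{d\times q}$ is a global minimum.
\end{lemma}

\begin{proof}
Put $N=Z-UV$, and assume $N\ne0$. Criticality gives $U^*N=0$ and $NV^*=0$. Let $u,v$ be unit left and right singular vectors of $N$ for its largest singular value $\sigma$. In the direction $(ux^*,yv^*)$, with $x,y\in\K^d$, the second-order condition reads
\[
\|V^*x\|^2+\|Uy\|^2\ge2\sigma\re(x^*y).
\]
If $Uy=0$, taking $x=\varepsilon y$ with $\varepsilon>0$ small shows that $y=0$. So $U$ is injective, and likewise $V^*$. Hence $UV$ has rank $d$.

Let $\tau$ be the smallest nonzero singular value of $UV$, with unit singular vectors $u',v'$. Taking $x=U^*u'/\tau$ and $y=Vv'/\tau$ gives $\sigma\le\tau$. The matrices $UV$ and $N$ have orthogonal column spaces and orthogonal row spaces. Therefore $UV$ consists of the $d$ largest terms of a singular value decomposition of $Z$.
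\end{proof}

\begin{definition}
A second-order critical point $x_0$ of $f_A$ is a \emph{nondegenerate minimum} if $D\Phi$ has constant rank near $x_0$ and the kernel of the Hessian at $x_0$ equals $\ker D\Phi_{x_0}$.
\end{definition}

\begin{lemma}\label{lem:persist}
A nondegenerate minimum $x_0$ of $f_A$ is a local minimum. If it is spurious, then every target near $A$ has a spurious nondegenerate minimum near $x_0$, and every point near $x_0$ is a spurious nondegenerate minimum for some target.
\end{lemma}

\begin{proof}
By the constant rank theorem, $\Phi$ maps a neighborhood of $x_0$ submersively onto an embedded submanifold $\mathcal N$. The function $\|A-\cdot\|^2$ on $\mathcal N$ has a critical point with positive definite Hessian at $\Phi(x_0)$. This point is a local minimum, and it persists for nearby targets by the implicit function theorem.

Given $x$ near $x_0$, add to $\Phi(x)$ the projection of $A-\Phi(x_0)$ onto the normal space of $\mathcal N$ at $\Phi(x)$. This gives a target near $A$ for which $x$ is a nondegenerate minimum. In both cases, a fixed $x_1$ with $f_A(x_1)<f_A(x_0)$ remains strictly better, by continuity.
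\end{proof}

\section{Mixers and the transfer matrix}
\label{sec:transfer}

\subsection{The general definition}
Fix a partition $\lambda=(n_1,\dots,n_r)$ of $n$, and let $B=\bigoplus_i\Mat_{n_i}(\R)$.

\begin{definition}
A \emph{mixer} is a matrix $Q\in\R^{n\times n}$, with blocks $Q_{ij}\in\R^{n_i\times n_j}$. A \emph{format} is a choice of integers $p_i\ge n_i$ and $q_j\ge n_j$. These data define
\[
\Phi(L,R)=LQR=(L_iQ_{ij}R_j)_{i,j},\qquad L_i\in\R^{p_i\times n_i},\quad R_j\in\R^{n_j\times q_j},
\]
where $L=\diag(L_i)$ and $R=\diag(R_j)$. The format is \emph{square} if all the inequalities are equalities, and \emph{strictly rectangular} if all are strict. The pair $(L,R)$ has \emph{full rank} if $L$ is injective and $R$ is surjective.
\end{definition}

The setting of \cite{Yoshizawa} is the square format with $Q$ a permutation. The kernel computation given there applies to any invertible $Q$. At a full-rank pair, the equation $\dot LQR+LQ\dot R=0$ holds exactly when $\dot L=L\alpha$ and $\dot R=\beta R$ for some $\alpha,\beta\in B$ with $\alpha Q+Q\beta=0$. Thus
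\begin{equation}\label{eq:kernel}
\ker D\Phi\cong B\cap QBQ^{-1}.
\end{equation}
When no point is specified, $\ker D\Phi$ refers to a full-rank pair.

\subsection{The gauge inequality}
For orthogonal $Q$, define the \emph{transfer matrix} by $a_{ij}=\|Q_{ij}\|^2$. Its row and column sums are given by $\lambda$, so it is a real point of the transportation polytope. For a permutation it is the integer matrix of \cite{Yoshizawa}, up to transposition.

Write $\Pi_W$ for the orthogonal projection onto a subspace $W$. Recall that $\Pi_W\Pi_{W'}\Pi_W$ has spectrum in $[0,1]$, and that its fixed space is $W\cap W'$. The two projections commute exactly when this spectrum lies in $\{0,1\}$, and their product is then $\Pi_{W\cap W'}$. For subalgebras, the spectrum records the angles studied in \cite{SanoWatatani}, and the trace was used in \cite{Weiner}.

\begin{proposition}\label{prop:gauge}
Let $Q$ be orthogonal and $B'=QBQ^\top$. Then $\dim\ker D\Phi\le\sum_{i,j}a_{ij}^2$, with equality if and only if $\Pi_B$ and $\Pi_{B'}$ commute.
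\end{proposition}

\begin{proof}
Let $E_i$ be the projection onto the $i$th block of $\R^n$, and put $F_j=QE_jQ^\top$. Then $\Pi_BX=\sum_iE_iXE_i$, $\Pi_{B'}X=\sum_jF_jXF_j$ and $a_{ij}=\tr(E_iF_j)$. The operator $X\mapsto MXN$ has trace $\tr M\tr N$. Hence
\[
\Tr(\Pi_B\Pi_{B'}\Pi_B)=\Tr(\Pi_B\Pi_{B'})=\sum_{i,j}\tr(E_iF_j)\tr(F_jE_i)=\sum_{i,j}a_{ij}^2 .
\]
The claim follows from \eqref{eq:kernel} and the facts just recalled.
\end{proof}

\begin{example}
Let $\lambda=(1,1)$, and let $Q$ be the rotation by $\vartheta$. Then $\sum a_{ij}^2=1+\cos^22\vartheta$. The kernel has dimension $2$ for $\vartheta\in\frac\pi2\mathbb Z$ and dimension $1$ otherwise. Equality holds exactly for $\vartheta\in\frac\pi4\mathbb Z$, where $Q$ is a signed permutation or a normalized Hadamard matrix.
\end{example}

\section{The commuting-square theorem}
\label{sec:algebras}

Let $\cA,\cB\subseteq\Mat_n(\R)$ be subalgebras that contain $\Id$ and are closed under transposition, and put $\cC=\cA\cap\cB$. The projection onto such an algebra commutes with transposition and is a bimodule map over that algebra. In this section
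\[
\Phi(L,R)=LR=(L_sR_t)_{s,t},\qquad L\in\cA^{p\times1},\quad R\in\cB^{1\times q},
\]
and targets lie in $\R^{pn\times qn}$. For $\cA=\cB=\Mat_n(\R)$ this is rank-$n$ approximation. For $\cA=B$ and $\cB=QBQ^\top$ with $Q$ orthogonal, it is, up to an isometry, the mixer problem in the format $p_i=pn_i$, $q_j=qn_j$.

\begin{theorem}\label{thm:algebras}
\hfill
\begin{enumerate}[label=(\alph*)]
\item Suppose $\Pi_\cA$ and $\Pi_\cB$ commute on symmetric matrices, and let $p,q\ge1$. There are linear coordinates $L\leftrightarrow(U_c)_c$ and $R\leftrightarrow(V_c)_c$, consisting of matrices over $\R$, $\mathbb C$ or $\mathbb H$, and weights $w_c>0$, such that every $f_A$ has the form
\[
f_A(L,R)=\mathrm{const}+\sum_cw_c\|Z_c-U_cV_c\|^2 .
\]
In particular, every second-order critical point is a global minimum.
\item Suppose they do not commute on symmetric matrices, and let $p,q\ge2$. Then every target in some nonempty open set has a spurious nondegenerate minimum.
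\end{enumerate}
\end{theorem}

\subsection{Splitting over the intersection}

\begin{proof}[Proof of Theorem~\ref{thm:algebras}(a)]
By the structure theorem for finite-dimensional real $C^*$-algebras, $\cC\cong\bigoplus_c\Mat_{d_c}(\K_c)$ with $\K_c\in\{\R,\mathbb C,\mathbb H\}$. Transposition corresponds to the conjugate transpose, and $\tr$ corresponds to $\sum_cw_c\re\tr$ with $w_c>0$. Let $e^c_{st}$ be matrix units, and identify $\K_c$ with $e^c_{11}\cC e^c_{11}$.

The right $\cC$-module $\cA^{p\times1}$ has the positive definite $\cC$-valued inner product $\Pi_\cC(L^\top L')$. Choose an orthonormal $\K_c$-basis $(\ell_{c,s})_s$ of $\cA^{p\times1}e^c_{11}$. Similarly, choose a basis $(\rho_{c,u})_u$ of $e^c_{11}\cB^{1\times q}$ that is orthonormal for $\Pi_\cC(RR'^\top)$. Since $\Id=\sum_{c,t}e^c_{t1}e^c_{1t}$, there are unique expansions
\[
L=\sum_{c,s,t}\ell_{c,s}(U_c)_{st}\,e^c_{1t},\qquad R=\sum_{c,t,u}e^c_{t1}(V_c)_{tu}\,\rho_{c,u},
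\]
in which $U_c$ and $V_c$ are unconstrained. In these coordinates
\[
\Pi_\cC(L^\top L)=(U_c^*U_c)_c,\qquad \Pi_\cC(RR^\top)=(V_cV_c^*)_c,\qquad LR=\sum_{c,s,u}\ell_{c,s}(U_cV_c)_{su}\,\rho_{c,u}.
\]
The last formula gives $\langle A,LR\rangle=\sum_cw_c\langle Z_c,U_cV_c\rangle$ for suitable matrices $Z_c$.

The matrices $L^\top L\in\cA$ and $RR^\top\in\cB$ are symmetric, and $\Pi_\cB\Pi_\cA=\Pi_\cC$ on symmetric matrices. Therefore
\[
\|LR\|^2=\langle L^\top L,RR^\top\rangle=\langle\Pi_\cC(L^\top L),\Pi_\cC(RR^\top)\rangle=\sum_cw_c\|U_cV_c\|^2 .
\]
Completing the square gives the formula for $f_A$. Lemma~\ref{lem:lowrank} applies to each summand.
\end{proof}

\subsection{A spurious minimum from a nontrivial angle}
For the target $\diag(\Id,\Id)$, fitting only the first diagonal entry and fitting only the second have the same cost. We perturb the second entry so that fitting it becomes strictly better, while fitting the first is a local minimum.

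\begin{proof}[Proof of Theorem~\ref{thm:algebras}(b)]
The operator $\Pi_\cA\Pi_\cB\Pi_\cA$ has a symmetric unit eigenvector $\xi\in\cA$ with eigenvalue $\kappa^2$, where $0<\kappa<1$. Put $\eta=\kappa^{-1}\Pi_\cB\xi$. Then $\eta\in\cB$ is a symmetric unit vector, $\Pi_\cA\eta=\kappa\xi$, and both $\xi$ and $\eta$ are orthogonal to $\cC$. Define
\[
\theta=\frac{1-\kappa}{1+\kappa},\qquad z=\xi-\eta,\qquad \hat z=\theta(\xi+\eta),\qquad \delta=\frac{\kappa\theta}{n}.
\]
These choices give
\begin{equation}\label{eq:zz}
\Pi_\cA z=\Pi_\cA\hat z,\qquad \Pi_\cB z=-\Pi_\cB\hat z,\qquad \|z\|^2-\|\hat z\|^2=4\kappa\theta .
\end{equation}
For small $\varepsilon>0$, set
\[
Y=\Id+\varepsilon z-\varepsilon^2\big(\tfrac12\hat z^2+\delta\,\Id\big).
\]
Let $A$ have blocks $A_{11}=\Id$ and $A_{22}=Y$, and no other nonzero block. Let $x_0$ be the point with $L_1=R_1=\Id$ and all other entries zero.

\emph{The point $x_0$ is not a global minimum.} Since $\Id\in\cC$, we have $\tr z=0$. Hence
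\[
f_A(x_0)=\|Y\|^2=n+\varepsilon^2\big(\|z\|^2-\|\hat z\|^2-2\delta n\big)+O(\varepsilon^3)=n+2\kappa\theta\varepsilon^2+O(\varepsilon^3).
\]
The point with $L_2=\Id+\varepsilon\xi$, $R_2=\Id-\varepsilon\eta$ and all other entries zero has $L_2R_2=Y+O(\varepsilon^2)$. Its value is $n+O(\varepsilon^4)$, which is smaller.

\emph{The point $x_0$ is a nondegenerate minimum.} The expansion of $f_A$ at $x_0$ has no linear term. Its quadratic term is
\[
\|\dot L_1+\dot R_1\|^2+H(\dot L_2,\dot R_2^\top)+\sum_{s>2}\|\dot L_s\|^2+\sum_{t>2}\|\dot R_t\|^2,
\]
where
\[
H(\alpha,\beta)=\|\alpha\|^2+\|\beta\|^2-2\langle Y,\alpha\beta^\top\rangle,\qquad\alpha\in\cA,\ \beta\in\cB.
\]
We show that $H$ is positive definite. Put $\Delta=\alpha-\beta$ and $\gamma=\Pi_\cC\alpha$, and write $\alpha=\gamma+\alpha'$, $\beta=\gamma+\beta'$. The matrices $\alpha',\beta'$ are linear in $(\alpha,\beta)$ and vanish when $\Delta=0$. So they are $O(\|\Delta\|)$, and $(\gamma,\Delta)$ determines $(\alpha,\beta)$.

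We have $\gamma\gamma^\top\in\cC$, $\alpha'\gamma^\top\in\cA$ and $\gamma\beta'^\top\in\cB$. By \eqref{eq:zz} and the symmetry of $\hat z$,
\[
\langle z,\alpha\beta^\top\rangle
=\langle\hat z,\alpha'\gamma^\top\rangle-\langle\hat z,\gamma\beta'^\top\rangle+O(\|\Delta\|^2)
=\langle\hat z\gamma,\Delta\rangle+O(\|\Delta\|^2).
\]
In the $\varepsilon^2$ term of $H$, replacing $\alpha\beta^\top$ by $\gamma\gamma^\top$ costs $O(\varepsilon^2\|\gamma\|\|\Delta\|+\varepsilon^2\|\Delta\|^2)$. Therefore
\[
H(\alpha,\beta)=\|\Delta-\hat z\,\varepsilon\gamma\|^2+2\delta\|\varepsilon\gamma\|^2+O(\varepsilon)\big(\|\Delta\|^2+\|\varepsilon\gamma\|^2\big).
\]
The first two terms are a positive definite form in $(\Delta,\varepsilon\gamma)$ whose coefficients do not depend on $\varepsilon$. So $H$ is positive definite for small $\varepsilon$.

The Hessian is thus positive semidefinite, and its kernel is $\{(L\gamma,-\gamma R):\gamma\in\cC\}=\ker D\Phi_{x_0}$. At nearby points $\ker D\Phi$ contains the analogous space, of the same dimension, and it cannot be larger by semicontinuity. So the rank is locally constant. Lemma~\ref{lem:persist} completes the proof.
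\end{proof}

\subsection{Complex and real algebras}

\begin{corollary}\label{cor:complex}
Two unital $*$-subalgebras $\cA,\cB\subseteq\Mat_n(\mathbb C)$ satisfy $\Pi_\cA\Pi_\cB=\Pi_\cB\Pi_\cA$ if and only if the product map $\cA^{2\times1}\times\cB^{1\times2}\to\Mat_{2n}(\mathbb C)$ is benign.
\end{corollary}

\begin{proof}
Regard complex matrices as real matrices of twice the size. The component of a real target orthogonal to the complex matrices adds only a constant to $f_A$. Both projections vanish on the orthogonal complement of $\Mat_n(\mathbb C)$. The condition in Theorem~\ref{thm:algebras} therefore says that they commute on Hermitian matrices. They are complex-linear, so this is the same as commuting everywhere.
\end{proof}

\begin{example}[The octonions]
Let $O_1=\Id,O_2,\dots,O_8\in O(8)$ be left multiplication by the standard basis of the octonions. In $\Mat_{64}(\R)$, let $\cA$ consist of the matrices $\alpha(x)=\diag(x,\dots,x)$, and $\cB$ of the matrices $\beta(y)=\diag(O_kyO_k^\top)_k$, for $x,y\in\Mat_8(\R)$. Then
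\[
\Pi_\cA\beta(y)=\alpha\Big(\tfrac18\sum_kO_kyO_k^\top\Big),\qquad \Pi_\cB\alpha(x)=\beta\Big(\tfrac18\sum_kO_k^\top xO_k\Big).
\]
For a unit vector $v$, the vectors $O_kv$ form an orthonormal basis. Hence $\sum_kO_kyO_k^\top=\tr(y)\Id$ for symmetric $y$, and the projections commute on symmetric matrices. By Theorem~\ref{thm:algebras}(a), the problem
\[
\min_{L\in\R^{8p\times8},\ R\in\R^{8\times8q}}\ \sum_{k=1}^8\|A_k-LO_kR\|^2
\]
never has a spurious local minimum.

On the other hand, $O_2,\dots,O_8$ are skew and anticommute, so $\sum_kO_kO_2O_k^\top=\sum_kO_k^\top O_2O_k=-4O_2$. Thus $\Pi_\cA\Pi_\cB\Pi_\cA$ has the eigenvalue $1/4$, and the pair is not a commuting square.
\end{example}

\section{Tiled mixers}
\label{sec:tiled}

Theorem~\ref{thm:algebras}(b) needs room for two copies of each factor, and it applies to mixers only when they are orthogonal. We now treat the square format and arbitrary mixers by a different argument.

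\begin{definition}\label{def:tiled}
A mixer $Q$ is \emph{tiled} if there are pairwise disjoint nonempty rectangles $I_c\times J_c\subseteq\{1,\dots,r\}^2$, integers $d_c\ge1$, sign matrices $S_c\in\{\pm1\}^{I_c\times J_c}$, and matrices $X_{ic}\in\R^{n_i\times d_c}$, $Y_{jc}\in\R^{n_j\times d_c}$ for $i\in I_c$, $j\in J_c$, such that:
\begin{enumerate}[label=(\alph*)]
\item $Q_{ij}=(S_c)_{ij}X_{ic}Y_{jc}^\top$ for $(i,j)\in I_c\times J_c$, and $Q_{ij}=0$ outside the rectangles;
\item for all $i$ and $j$, the concatenations $[X_{ic}]_{c:\,i\in I_c}$ and $[Y_{jc}]_{c:\,j\in J_c}$ have linearly independent columns.
\end{enumerate}
\end{definition}

A permutation is tiled by the single cells $(i,j)$ with $a_{ij}>0$, with multiplicities $d_c=a_{ij}$. The next proposition is the splitting argument of \cite{Dao,Gorbunov,Le}, with signs and changes of basis added.

\begin{proposition}\label{prop:tiled}
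If $Q$ is tiled, then in every format and for every target, each second-order critical point of $f_A$ is a global minimum.
\end{proposition}

\begin{proof}
Let $U_c$ be the block column $(L_iX_{ic})_{i\in I_c}$, and let $V_c$ be the block row $(Y_{jc}^\top R_j)_{j\in J_c}$. Put $Z_c=((S_c)_{ij}A_{ij})_{i\in I_c,\,j\in J_c}$. By (a),
\[
f_A(L,R)=\mathrm{const}+\sum_c\|Z_c-U_cV_c\|^2 .
\]
By (b), the linear map $(L,R)\mapsto(U_c,V_c)_c$ is onto. It therefore sends second-order critical points to second-order critical points, and Lemma~\ref{lem:lowrank} applies.
\end{proof}

\begin{remark}
The proof identifies the image of $\Phi$, isometrically, with a product of determinantal varieties. In particular the image is closed. Let $N_c$ be the smaller dimension of $Z_c$. By Theorem~\ref{thm:HS}, a generic target has $\prod_c\binom{N_c}{d_c}$ critical points on the stratum of maximal rank, and their indices are sums of Schubert cell dimensions.
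\end{remark}

\section{Obstructions: traps}
\label{sec:traps}

\subsection{Targets with a single unfitted entry}
Fix a cell $(i,j)$. Given $(L,R)$, let $\phi^\top$ be the last row of $L_i$ and $\psi$ the last column of $R_j$. Let $(L',R')$ be the pair obtained by setting $\phi$ and $\psi$ to zero. A pair with $\phi=0$ and $\psi=0$ is called \emph{reduced}. Let $E_*$ be the matrix whose only nonzero entry is a $1$ in the last row and column of block $(i,j)$.

For a reduced pair $(L^0,R^0)$ and $t>0$, consider the target $A=L^0QR^0+tE_*$. Separating the distinguished row and column gives
\begin{equation}\label{eq:split}
\begin{split}
f_A(L,R)={}&\|L^0QR^0-L'QR'\|^2+\sum_k\|L'_kQ_{kj}\psi\|^2\\
&+\sum_l\|\phi^\top Q_{il}R'_l\|^2+(t-\phi^\top Q_{ij}\psi)^2 .
\end{split}
\end{equation}
In particular $f_A(L^0,R^0)=t^2$.

\begin{definition}
The reduced pair $(L^0,R^0)$ is a \emph{trap} at $(i,j)$ if the following hold for some $t>0$.
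\begin{enumerate}[label=(T\arabic*)]
\item There are index sets $I\ni i$, $J\ni j$ and $\delta>0$ such that, for all $\phi,\psi$,
\begin{multline*}
\sum_{k\in I}\|L^0_kQ_{kj}\psi\|^2+\sum_{l\in J}\|\phi^\top Q_{il}R^0_l\|^2-2t\,\phi^\top Q_{ij}\psi\\
\ge\delta\Big(\sum_{k\in I}\|Q_{kj}\psi\|^2+\sum_{l\in J}\|\phi^\top Q_{il}\|^2\Big).
\end{multline*}
\item $\inf f_A<t^2$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trap}
\hfill
\begin{enumerate}[label=(\alph*)]
\item Being a trap at $(i,j)$ is an open condition on reduced pairs. A trap in the square format gives one in every format.
\item A trap is a spurious local minimum of $f_A$.
\item At a trap, the kernel of the Hessian of $f_A$ equals the kernel of $D\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A small change of $(L^0,R^0)$ changes the left side of (T1) by at most a small multiple of the bracket on the right. So (T1) holds with $\delta/2$ at all nearby reduced pairs. Condition (T2) is open by continuity. Inserting zero rows in $L$ and zero columns in $R$ preserves both conditions.

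(b) If $(L,R)$ is near $(L^0,R^0)$, then $(L',R')$ satisfies (T1) with the same $t$. Expanding the last square in \eqref{eq:split} gives $f_A(L,R)\ge t^2$. This local minimum is spurious by (T2).

(c) Let $(\dot L,\dot R)$ have distinguished row $\phi^\top$ and column $\psi$. The quadratic term of $f_A$ in this direction is
\[
\|D\Phi(\dot L,\dot R)\|^2-2t\,\phi^\top Q_{ij}\psi .
\]
By \eqref{eq:split} and (T1), it is at least $\delta\|Q_{ij}\psi\|^2$. If it vanishes, then $Q_{ij}\psi=0$, and hence $D\Phi(\dot L,\dot R)=0$. Conversely, if $D\Phi(\dot L,\dot R)=0$, then $L^0_kQ_{kj}\psi=0$ for all $k$. Applying (T1) to $(0,\psi)$ gives $Q_{ij}\psi=0$, so the quadratic term vanishes.
\end{proof}

The traps below use the fact that a product can have factorizations with very different neighborhoods. This source of spurious minima is discussed in general in \cite{Trager,Levin}. Put $V_{ij}=\ran Q_{ij}\subseteq\R^{n_i}$ and $W_{ij}=\ran Q_{ij}^\top\subseteq\R^{n_j}$.

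\subsection{One block row}

\begin{lemma}\label{lem:star}
Suppose $Q$ has no trap in the square format. For each $i$, the distinct nonzero subspaces among $V_{i1},\dots,V_{ir}$ are linearly independent. For each $j$, the same holds for $W_{1j},\dots,W_{rj}$.
\end{lemma}

\begin{proof}
The second statement follows from the first by transposition. Suppose the first fails for some $i$, and write $V_l=V_{il}$. Choose a minimal dependent family $(V_l)_{l\in J}$ of distinct nonzero subspaces. By minimality there is a relation $\sum_{l\in J}v_l=0$ in which every $v_l\in V_l$ is nonzero. Since the subspaces are distinct, there are $j,k\in J$ and a vector $u\in V_k\setminus V_j$.

We build a basis of $V=\sum_{l\in J}V_l$, and assign each of its vectors to an index. To $k$ assign $u$, together with a basis of a hyperplane of $V_k$ that contains neither $u$ nor $v_k$. To each $l\in J\setminus\{j,k\}$ assign a basis of $V_l$. These vectors are independent by minimality. Complete them to a basis of $V$ with vectors of $V_j$, and assign those to $j$. Fewer than $\dim V_j\le n_j$ are needed, since $v_j$ is already in the span.

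For $l\in J$, let the first columns of $R^0_l$ be preimages under $Q_{il}$ of the vectors assigned to $l$, and let its remaining columns be zero. Let $L^0_i$ have kernel $\R u$ and last row zero. Set all other blocks to zero. This pair is reduced at $(i,j)$.

We check (T1) with $I=\{i\}$. The matrix $L^0_i$ is injective on $V_j$, so $\|L^0_iQ_{ij}\psi\|^2$ is at least a positive multiple of $\|Q_{ij}\psi\|^2$. The forms $\sum_{l\in J}\|\phi^\top Q_{il}R^0_l\|^2$ and $\sum_{l\in J}\|\phi^\top Q_{il}\|^2$ both have kernel $V^\perp$, so they are comparable. Finally, with $Q_{ij}^+$ the pseudoinverse,
\[
|\phi^\top Q_{ij}\psi|\le\|Q_{ij}^+\|\,\|\phi^\top Q_{ij}\|\,\|Q_{ij}\psi\| .
\]
Thus (T1) holds for small $t>0$.

For (T2), let $R'$ be $R^0$ with the column chosen for $u$ replaced by zero. Then $L^0QR'=L^0QR^0$, since $L^0_iu=0$. Choose $\phi$ with $\phi^\top u=1$ that annihilates all the other basis vectors. Then $\phi^\top Q_{il}R'_l=0$ for every $l$. Moreover $\phi^\top v_j=-\phi^\top v_k\ne0$, so some $\psi$ satisfies $\phi^\top Q_{ij}\psi=t$.

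Evaluate \eqref{eq:split} at the reduced pair $(L^0,R')$, with distinguished row $\varepsilon^{-1}\phi^\top$ and column $\varepsilon\psi$. The value is $\varepsilon^2\|L^0_iQ_{ij}\psi\|^2$, which tends to $0$. So $(L^0,R^0)$ is a trap, a contradiction.
\end{proof}

\subsection{Two block rows and two block columns}

\begin{lemma}\label{lem:corner}
Suppose $Q$ has no trap in the square format. Let $i\ne i'$ and $j\ne j'$, and suppose that
\[
Q_{ij}=XY^\top,\qquad Q_{ij'}=XY'^\top,\qquad Q_{i'j}=X'Y^\top,
\]
where each of $X,X',Y,Y'$ consists of $d\ge1$ linearly independent columns. Then $Q_{i'j'}=\pm X'Y'^\top$.
\end{lemma}

\begin{proof}
Take any $F,G$ with $FX'=\Id_d$ and $Y'^\top G=\Id_d$, and put $M=FQ_{i'j'}G$.

\emph{Step 1: the smallest singular value of $M$ is at least $1$.} Otherwise there are a unit vector $z$ and a number $t$ with $\|z^\top M\|<t<1$. Let $L^0_{i'}$ be $F$ padded with zero rows, let $R^0_{j'}$ be $G$ padded with zero columns, and set all other blocks to zero. This pair is reduced at $(i,j)$.

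Take $I=\{i,i'\}$ and $J=\{j,j'\}$, and write $\xi=X^\top\phi$, $\eta=Y^\top\psi$. The left side of (T1) is
\[
\|\eta\|^2+\|\xi\|^2-2t\,\xi^\top\eta\ge(1-t)\big(\|\xi\|^2+\|\eta\|^2\big).
\]
The bracket on the right of (T1) is a quadratic form in $(\xi,\eta)$. So (T1) holds.

Now let $L'$ be $L^0$ with $F$ replaced by $(\Id-zz^\top)F$, and let $R'=R^0$. Choose $\phi,\psi$ with $\xi=\varepsilon tz$ and $\eta=\varepsilon^{-1}z$. Then \eqref{eq:split} equals $\|z^\top M\|^2+\varepsilon^2t^2$, which is less than $t^2$ for small $\varepsilon$. This gives a trap, a contradiction.

\emph{Step 2: $M$ is scalar.} For $g\in\GL_d(\R)$, replace $X,X',Y,Y',F,G$ by
\[
Xg^{-1},\quad X'g^{-1},\quad Yg^\top,\quad Y'g^\top,\quad gF,\quad Gg^{-1}.
\]
The hypotheses are preserved, and $M$ becomes $gMg^{-1}$. By Step~1, the similarity class of $M^{-1}$ is bounded. A nonscalar matrix is similar to one with a nonzero off-diagonal entry, and diagonal conjugation makes that entry arbitrarily large. Hence $M=s(F,G)\Id$, with $|s(F,G)|\ge1$.

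\emph{Step 3: $Q_{i'j'}=sX'Y'^\top$ with $|s|\ge1$.} The admissible $F$ and the admissible $G$ form affine spaces. The function $s(F,G)$ is affine in each variable and never vanishes. So it is a constant $s$, and
\[
F\,(Q_{i'j'}-sX'Y'^\top)\,G=0 .
\]
Multiplying on both sides by invertible $d\times d$ matrices extends this identity to all $F,G$ with $FX'$ and $Y'^\top G$ invertible. By density it holds for all $F,G$, which proves the claim.

\emph{Step 4: $s=\pm1$.} Apply Steps~1--3 with $j$ and $j'$ exchanged, to the blocks $Q_{ij'}=XY'^\top$, $Q_{ij}=XY^\top$ and $Q_{i'j'}=(sX')Y'^\top$. We obtain $Q_{i'j}=s'sX'Y^\top$ with $|s'|\ge1$. Thus $ss'=1$, and $s=\pm1$.
\end{proof}

\section{The classification theorem}
\label{sec:classification}

\begin{theorem}\label{thm:classification}
For any mixer $Q$ and any format, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Phi(L,R)=LQR$ is benign.
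\item For every target, each second-order critical point of $f_A$ is a global minimum.
\item $Q$ is tiled.
\end{enumerate}
If $Q$ is not tiled and the format is strictly rectangular, then every target in some nonempty open set has a spurious nondegenerate minimum.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:tiled} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. By Lemma~\ref{lem:trap}, (a) implies that $Q$ has no trap in the square format. We show that a mixer with no such trap is tiled.

For a cell $(i,j)$ with $Q_{ij}\ne0$, define the rectangle
\[
\rho(i,j)=\{k:W_{kj}=W_{ij}\}\times\{l:V_{il}=V_{ij}\}.
\]
Take a rank factorization $Q_{ij}=X_iY_j^\top$. For $(k,l)\in\rho(i,j)$, there are unique matrices $X_k,Y_l$ with $Q_{kj}=X_kY_j^\top$ and $Q_{il}=X_iY_l^\top$, and they have independent columns. By Lemma~\ref{lem:corner},
\[
Q_{kl}=\pm X_kY_l^\top\qquad\text{for all }(k,l)\in\rho(i,j).
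\]
On this rectangle, therefore, $V_{kl}$ depends only on $k$, and $W_{kl}$ only on $l$. It follows that $\rho(i,j)\subseteq\rho(k,l)$ whenever $(k,l)\in\rho(i,j)$. Then $(i,j)\in\rho(k,l)$, and the same argument gives the reverse inclusion. So the rectangles partition the nonzero cells, and Definition~\ref{def:tiled}(a) holds.

Distinct rectangles that meet block row $i$ have distinct subspaces $V_{ij}$. These are independent by Lemma~\ref{lem:star}. The same holds for block columns, which gives Definition~\ref{def:tiled}(b).

Finally, suppose $Q$ is not tiled, so that it has a trap in every format. In a strictly rectangular format, full-rank pairs are dense among reduced pairs. By Lemma~\ref{lem:trap}(a), some trap has full rank. The full-rank pairs form a single open orbit of $\prod_i\GL_{p_i}(\R)\times\prod_j\GL_{q_j}(\R)$, and $\Phi$ is equivariant. So $D\Phi$ has constant rank on them. By Lemma~\ref{lem:trap}(b),(c), this trap is a spurious nondegenerate minimum, and Lemma~\ref{lem:persist} applies.
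\end{proof}

\begin{example}[Blocks of size one]
For $\lambda=(1^n)$, the square format is weighted rank-one approximation with weights $Q_{ij}^2$. It is benign exactly when the weight matrix, after permuting rows and columns and discarding those that vanish, is a direct sum of positive rank-one matrices.

In particular $Q=\begin{psmallmatrix}1&1\\1&0\end{psmallmatrix}$ is not benign. However, in the square format $\Phi$ takes values in a three-dimensional linear space, and it is a submersion into that space wherever its rank is locally constant. So it has no spurious \emph{nondegenerate} minimum. The last assertion of Theorem~\ref{thm:classification} therefore fails for some mixers in the square format.
\end{example}

\section{Orthogonal mixers and Hadamard matrices}
\label{sec:hadamard}

\subsection{The equality case of the gauge inequality}
A \emph{Hadamard matrix} of order $s\ge1$ is an $s\times s$ sign matrix $H$ with $HH^\top=s\,\Id$.

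\begin{definition}
A \emph{Hadamard mixer} is a mixer that vanishes outside pairwise disjoint squares $I_c\times J_c$, with $|I_c|=|J_c|=s_c$, and satisfies
\[
Q_{ij}=s_c^{-1/2}(H_c)_{ij}\,X_{ic}Y_{jc}^\top\qquad\text{for }(i,j)\in I_c\times J_c .
\]
Here $H_c$ is a Hadamard matrix, $X_{ic}$ and $Y_{jc}$ have $d_c$ columns, and all the concatenations $[X_{ic}]_c$ and $[Y_{jc}]_c$ are square orthogonal matrices.
\end{definition}

In the orthonormal bases given by these concatenations, $Q=\bigoplus_cs_c^{-1/2}H_c\otimes\Id_{d_c}$.

\begin{theorem}\label{thm:hadamard}
For an orthogonal mixer $Q$ and any format, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Phi(L,R)=LQR$ is benign.
\item $Q$ is a Hadamard mixer.
\item $\dim\ker D\Phi=\sum_{i,j}a_{ij}^2$.
\item The projections onto $B$ and $QBQ^\top$ commute.
\end{enumerate}
In this case $\dim\ker D\Phi=\sum_cd_c^2$.
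\end{theorem}

For $\lambda=(1^n)$, the equivalence of (b) and (d) is the familiar relation between Hadamard matrices and commuting squares of maximal abelian subalgebras \cite{Popa}. The new content is the equivalence with (a).

\begin{proof}
(a)$\Rightarrow$(b). By Theorem~\ref{thm:classification}, $Q$ is tiled. The matrix $G_c=\sum_{j\in J_c}Y_{jc}^\top Y_{jc}$ is positive definite. Replacing $X_{ic},Y_{jc}$ by $X_{ic}G_c^{1/2},Y_{jc}G_c^{-1/2}$, we may assume $G_c=\Id$. Then
\[
\Id=\sum_jQ_{ij}Q_{ij}^\top=\sum_{c:\,i\in I_c}X_{ic}X_{ic}^\top .
\]
So $[X_{ic}]_c$ has orthonormal rows and independent columns, and it is an orthogonal matrix. Next,
\[
\Id=\sum_iQ_{ij}^\top Q_{ij}=\sum_{c:\,j\in J_c}|I_c|\,Y_{jc}Y_{jc}^\top ,
\]
so $[\,|I_c|^{1/2}Y_{jc}]_c$ is orthogonal too. In these bases $Q=\bigoplus_c|I_c|^{-1/2}S_c\otimes\Id_{d_c}$. Each summand has orthonormal rows and orthonormal columns. Hence each $S_c$ is a Hadamard matrix.

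(b)$\Rightarrow$(c). We have $a_{ij}=d_c/s_c$ on $I_c\times J_c$, so $\sum a_{ij}^2=\sum_cd_c^2$. Given $g_c\in\Mat_{d_c}(\R)$, put $\alpha_i=\sum_cX_{ic}g_cX_{ic}^\top$ and $\beta_j=\sum_cY_{jc}g_cY_{jc}^\top$. Then $\alpha Q=Q\beta$. Thus $\dim(B\cap QBQ^\top)\ge\sum_cd_c^2$, and Proposition~\ref{prop:gauge} forces equality.

(c)$\Rightarrow$(d) is part of Proposition~\ref{prop:gauge}.

(d)$\Rightarrow$(a). In the square format, $\|A-LQR\|=\|AQ^\top-L(QRQ^\top)\|$, so Theorem~\ref{thm:algebras}(a) applies with $p=q=1$. By Theorem~\ref{thm:classification}, being benign does not depend on the format.
\end{proof}

\begin{corollary}[Rigidity]
The benign orthogonal mixers form finitely many double cosets of $\prod_iO(n_i)$. An orthogonal mixer close enough to a permutation is benign only if it lies in the double coset of that permutation.
\end{corollary}

\begin{proof}
There are finitely many choices of squares, multiplicities and Hadamard matrices, and each double coset is compact.
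\end{proof}

\begin{example}[Smaller gauge kernels]
Take $r$ blocks of size $m$. The entries of $a$ sum to $rm$, so $\sum a_{ij}^2\ge m^2$. Every benign orthogonal mixer therefore has $\dim\ker D\Phi\ge m^2$. For $r=m$, the optimal permutations of the Monarch--Schur theorem \cite{Yoshizawa} attain this bound, so they are optimal among all benign orthogonal mixers.

Now let $r=sm$, where $s$ is the order of a Hadamard matrix. Tiling the grid by $m^2$ squares of side $s$, with all $d_c=1$, again attains $m^2$. A permutation has $\sum a_{ij}^2\ge\sum a_{ij}=sm^2$, so its gauge kernel is at least $s$ times as large.
\end{example}

\subsection{Generic orthogonal mixers}

\begin{proposition}\label{prop:generic}
Take $r\ge5$ blocks of size $m$, and the square format. For almost every $Q\in O(n)$, every target in some nonempty open set has a spurious nondegenerate minimum.
\end{proposition}

\begin{proof}
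Consider the following properties of $Q$.
\begin{enumerate}[label=(\arabic*)]
\item Every block is invertible.
\item For any two block rows and three block columns, the six equations $\alpha_kQ_{kl}+Q_{kl}\beta_l=0$ have only the solutions $\alpha_k=-\beta_l=\tau\,\Id$ with $\tau\in\R$.
\item $Q$ is not a Hadamard mixer.
\end{enumerate}
Properties (1) and (2) are finite intersections of Zariski open conditions. We check that each of these conditions holds somewhere on each component of $O(n)$. Choose $M_1,M_2\in\GL_m(\R)$ whose common commutant consists of scalars. For small $\varepsilon>0$, the matrix
\[
C=\varepsilon\begin{pmatrix}\Id&\Id&\Id\\ \Id&M_1&M_2\end{pmatrix}
\quad\text{is a corner of}\quad
\begin{pmatrix}C&(\Id-CC^\top)^{1/2}\\(\Id-C^\top C)^{1/2}&-C^\top\end{pmatrix}\in O(5m),
\]
and its six blocks satisfy both conditions. We may add an identity summand, permute blocks, and change the sign of a row. So (1) and (2) hold almost everywhere. So does (3), because the nonconstant polynomial $a_{11}$ takes only finitely many values on Hadamard mixers.

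Let $Q$ have all three properties. By Theorems~\ref{thm:classification} and~\ref{thm:hadamard} it is not tiled, so it has a trap $(L,R)$ at some cell $(i,j)$. By Lemma~\ref{lem:trap}(a), we may assume that $L_k$ and $R_l$ are invertible for all $k\ne i$ and $l\ne j$.

Let $(\dot L,\dot R)$ lie in the kernel of $D\Phi$ at this pair. Choose two block rows other than $i$ and three block columns other than $j$. By (2), after subtracting a multiple of $(L,-R)$, the corresponding blocks of $(\dot L,\dot R)$ vanish. For a chosen column $l$ and any $k$, we then have $\dot L_kQ_{kl}R_l=0$, so $\dot L_k=0$ by (1). Similarly $\dot R=0$.

The kernel is therefore one-dimensional. This is the smallest possible dimension, so the rank is locally constant. Lemmas~\ref{lem:trap} and~\ref{lem:persist} finish the proof.
\end{proof}

\section{Implications for the gradient flow and Tikhonov regularization}
\label{sec:flow}

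For permutations, \cite{Yoshizawa} proves that the gradient flow of
\[
f_A^\mu(L,R)=f_A(L,R)+\mu\big(\|L\|^4+\|R\|^4\big),\qquad\mu>0,
\]
always converges to a critical point. For other mixers, a small penalty does not remove the minima of Theorem~\ref{thm:classification} and Proposition~\ref{prop:generic}. By Lemma~\ref{lem:persist}, the nondegenerate minima found there can be taken at full-rank pairs, still for an open set of targets.

\begin{proposition}\label{prop:tikhonov}
Let $Q$ be invertible, and suppose $f_A$ has a spurious nondegenerate minimum $x_0$ of full rank. For all sufficiently small $\mu\ge0$, the function $f_A^\mu$ has a spurious local minimum. On a nonempty open set of initial conditions, its negative gradient flow keeps a value bounded away from $\inf f_A^\mu$. The same holds for the penalty $\mu(\|L\|^2+\|R\|^2)$.
\end{proposition}

\begin{proof}
The unit group $\Gamma$ of $B\cap QBQ^{-1}$ acts by $g\cdot(L,R)=(Lg^{-1},Q^{-1}gQR)$ and preserves $\Phi$. By \eqref{eq:kernel}, its orbits through full-rank pairs have tangent space $\ker D\Phi$.

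Let $\Sigma$ be a small closed ball about $x_0$ in $x_0+(\ker D\Phi_{x_0})^\perp$, and put $f_0=f_A(x_0)$. By nondegeneracy, $f_A\ge f_0$ on $\Sigma$, and $f_A\ge f_0+\delta$ on $\partial\Sigma$ for some $\delta>0$. Since $\Sigma$ is transverse to the orbits, $\Gamma\cdot(\Sigma\setminus\partial\Sigma)$ is open.

Let $\mu>0$. On $\Gamma\cdot\Sigma$, a bound on the penalty bounds both $g$ and $g^{-1}$. So $f_A^\mu$ attains its minimum over $\Gamma\cdot\Sigma$. For small $\mu$ this minimum is less than $f_0+\delta$. It is then attained in the open set $\Gamma\cdot(\Sigma\setminus\partial\Sigma)$, at a local minimum of value at least $f_0$. A fixed point with $f_A<f_0$ also has $f_A^\mu<f_0$ for small $\mu$, so this local minimum is spurious. For $\mu=0$ we use $x_0$ itself.

Every local minimum of a real-analytic function is a Lyapunov stable equilibrium of its negative gradient flow \cite{AbsilKurdyka}. Trajectories that start near the spurious minimum therefore stay in a neighborhood on which $f_A^\mu\ge f_0$.
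\end{proof}

Three questions remain open.
\begin{enumerate}[label=(\arabic*)]
\item In the square format, does \emph{every} orthogonal mixer that is not a Hadamard mixer have an open set of bad targets? Theorem~\ref{thm:hadamard} gives at least one bad target, and Proposition~\ref{prop:generic} gives an open set for generic mixers with at least five equal blocks.
\item For general algebras, does benignity for $p=q=1$ already imply the condition of Theorem~\ref{thm:algebras}(a)? Theorem~\ref{thm:hadamard} shows that it does for the pairs $(B,QBQ^\top)$.
\item Which points of the transportation polytope are transfer matrices of benign orthogonal mixers? For $\lambda=(1^n)$, the barycenter is one exactly when a Hadamard matrix of order $n$ exists, so an explicit answer would decide the Hadamard conjecture.
\end{enumerate}

\end{document}
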